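# Limiting spectral distributions of very large Kendall's correlation matrices: a phase transition at $p=n^{4/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Kendall's correlation matrix of $n$ independent, non-identically distributed observations with $p$ i.i.d. components, in the range $n\ll p\ll n^2$. In this range all but $o(p)$ eigenvalues gather near one point. Under a mild overlap condition, we ask which shapes this cluster can take after centering and scaling.

The answer changes at $p=n^{4/3}$. Above this dimension the limit is the semi-circle law, however heterogeneous the observations are. Below it, the possible limits are exactly the freely infinitely divisible laws without negative jumps.

Non-semicircular limits occur in simple models. For data censored at observation-specific detection limits, the limit below the threshold is the reciprocal of a Marčenko–Pastur variable. At the threshold it is the free convolution of that law with a semi-circle law. We also discuss the consequences for graphical tests of independence.

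## 1. Introduction

Rank correlation matrices need no moment assumptions, and their spectra serve as benchmarks for detecting dependence in high dimensions. The empirical spectral distribution (ESD) of a symmetric matrix is the uniform distribution on its eigenvalues. A weak limit of ESDs is called a limiting spectral distribution (LSD).

Let $(X_{ki})$ be a $p\times n$ data matrix whose columns are the observations, and put $N=\binom n2$. Kendall's correlation matrix $\mathbb T$ has entries
$$T_{kl}=\frac1N\sum_{i<j}\operatorname{Sign}(X_{ki}-X_{kj})\operatorname{Sign}(X_{li}-X_{lj}),\qquad \operatorname{Sign}(0)=0 .$$

For i.i.d. continuous entries and $p/n\to\theta$, Bandeira, Lodhia and Rigollet [3] obtained the LSD $\frac13+\frac23M_\theta$, where $M_\theta$ is a Marčenko–Pastur variable. In the same regime, the largest eigenvalue, dependent components and general kernels are treated in [4], [19] and [6]. Dörnemann, Fleermann and Heiny [15] allowed ties when $p=O(n)$, and proposed $p/n\to\infty$ for further study. Bousseyroux, Espana and Smerlak [11] found the LSD $\frac13M_\theta$ for continuous data when $p/N\to\theta$. All these works assume identically distributed observations.

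Shevade and Bhattacharjee [20] dropped that assumption in the regime $p/n\to0$. They attach to each observation the covariance matrix $\mathbb G_i$ of its first-order Hoeffding projections. For identically distributed observations $\mathbb G_i$ has rank at most one, and a rank argument then removes the first-order projection whenever $p\gg n$ (see [11]). For heterogeneous observations the rank of $\mathbb G_i$ can be of order $n$, and this argument fails. This suggests the following question.

*Up to what dimension can heterogeneity change the shape of the bulk spectrum, and which shapes can it produce?*

We answer it for data with identically distributed rows, under a mild overlap condition on the observations.

- If $n^{4/3}\ll p\ll n^2$, the LSD always exists and is semicircular (Theorem 2). No symmetry, continuity or trace convergence is assumed.
- If $n\ll p\ll n^{4/3}$, the non-degenerate LSDs are exactly the non-degenerate freely infinitely divisible laws without negative jumps. This holds for every such sequence $p(n)$ (Theorem 3).
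- If the distributions of the observations are sampled from a fixed population and have at most one atom each, the limit below and at the threshold is explicit (Theorem 4).

To our knowledge, no non-degenerate LSD was previously known for $\mathbb T$ when $n\ll p\ll n^2$, even for i.i.d. data.

The exponent comes from the monotonicity of the sign function, which forces the $m$-th eigenvalue of $\mathbb G_i/n$ to be $O(m^{-2})$. The bulk of $\mathbb T$ depends on the indices $m\approx p/n$, so the first-order projection spreads it by at most $(p/n)(p/n)^{-2}=n/p$. The second-order projection spreads it by about $\sqrt p/n$. These two widths agree at $p=n^{4/3}$.

Several ideas are taken from earlier work. Deriving a Marčenko–Pastur equation from the concentration of quadratic forms follows [21, 2]. Quadratic forms in Kendall's sign vectors were studied for i.i.d. data in [4], and our variance bound adapts the convex Poincaré inequality of [10]. Semi-circle limits produced by higher-order terms appear in [14, 16]. Unitarily invariant matrix models for all freely infinitely divisible laws were built in [5, 12]. Cheng [13] obtained free stable LSDs for Gram matrices with a prescribed power-law covariance, assuming concentration of the whitened features. We make no such assumption, and the power law behind Theorem 4 is derived from Krein's formula for a vibrating string.

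## 2. Convergence of empirical spectral distributions

Throughout, $p=p(n)$ and $n\to\infty$. We write $x_n\ll y_n$ if $x_n/y_n\to0$.

**Assumption 1.** The variables $X_{ki}$ are independent, and $X_{ki}$ has a distribution $F_i$ that does not depend on $k$. The $F_i$ are arbitrary and may depend on $n$.

**Remark 1.** Strictly increasing transformations of individual rows do not change $\mathbb T$, so the rows need only agree in law up to such transformations. Identically distributed rows are the setting of Assumption 3A in [20]. Theorem 1 of [20] allows more general rows, which we do not treat. On the other hand, we do not need the condition $\mathbb P(X_{ki}>X_{kj})=\mathbb P(X_{ki}<X_{kj})$ imposed there.

Let $(X_1,\dots,X_n)$ be a generic row. For $i\ne j$, put $m_{ij}=\mathbb E\operatorname{Sign}(X_i-X_j)$ and $Y_{i,j}=\mathbb E(\operatorname{Sign}(X_i-X_j)\mid X_i)-m_{ij}$. Define $W_{ij}$ by Hoeffding's decomposition
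$$\operatorname{Sign}(X_i-X_j)=m_{ij}+Y_{i,j}-Y_{j,i}+W_{ij}.$$
Let $\mathbb G_i=(\operatorname{Cov}(Y_{i,j},Y_{i,j'}))_{j,j'\ne i}$, and let $\lambda_{i,1}\ge\lambda_{i,2}\ge\cdots$ be the eigenvalues of $\mathbb G_i/(n-1)$. Put
$$d_{ij}=\mathbb EW_{ij}^2\in[0,1],\qquad \bar d_n=\frac1N\sum_{i<j}d_{ij},\qquad v_n=\frac1N\sum_{i<j}d_{ij}^2\ \ge\ \bar d_n^{\,2}.$$

**Assumption 2.** $\liminf\bar d_n>0$.

**Remark 2.** Take independent copies $X_i',X_j'$. The second moment of
$$\operatorname{Sign}(X_i-X_j)-\operatorname{Sign}(X_i'-X_j)-\operatorname{Sign}(X_i-X_j')+\operatorname{Sign}(X_i'-X_j')$$
is $4d_{ij}$. Hence, for continuous laws, $d_{ij}$ is the probability that two draws from $F_i$ interlace with two draws from $F_j$. It equals $1/3$ when $F_i=F_j$. Assumption 2 thus asks that a positive fraction of the pairs of observations overlap.

We recall the free Lévy–Khintchine formula [8]. Write $g_\mu(\zeta)=\int(x-\zeta)^{-1}\mu(dx)$. For each $\gamma\in\mathbb R$ and each finite measure $\sigma$ on $\mathbb R$, there is a unique probability measure $\mu=\mu_{\gamma,\sigma}$ such that
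$$\zeta=-\frac1{g_\mu(\zeta)}+\gamma+\int\frac{t-g_\mu(\zeta)}{1+t\,g_\mu(\zeta)}\,\sigma(dt),\qquad\zeta\in\mathbb C^+.\tag{2.1}$$
These are the freely infinitely divisible laws. The law determines the pair $(\gamma,\sigma)$, and free convolution $\boxplus$ adds the pairs.

Let $\chi(t)=t^2/(1+t^2)$. The Lévy measure of $\mu_{\gamma,\sigma}$ is $\rho=\chi^{-1}\sigma$ on $\mathbb R\setminus\{0\}$. We denote by $\mathcal I_+$ the class of these laws with $\sigma((-\infty,0))=0$. The choice $\sigma=0$ gives the point masses, and $(0,s\delta_0)$ gives the centered semi-circle law $\mathrm{SC}(s)$ of variance $s$.

Given a centering $a_n$ and a scale $b_n>0$, define measures on $(0,\infty)$, omitting atoms at zero, by
$$\rho_n^{(1)}=\frac1p\sum_{i,m}\delta_{2p\lambda_{i,m}/(nb_n)},\qquad \rho_n^{(2)}=\frac1p\sum_{i<j}\delta_{p\,d_{ij}/(Nb_n)},\qquad\rho_n=\rho_n^{(1)}+\rho_n^{(2)}.$$
Put
$$\sigma_n=\chi\rho_n,\qquad\gamma_n=\int\frac t{1+t^2}\,\rho_n(dt)-\frac{a_n}{b_n}.$$
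Our main tool is a criterion that holds at every scale between $n^{-1/2}$ and $1$.

**Theorem 1.** *Suppose Assumption 1 holds, $\liminf p/n>0$ and $n^{-1/2}\ll b_n\le1$. The ESD of $(\mathbb T-a_n\mathbf I)/b_n$ converges weakly, almost surely, to a probability measure if and only if $\gamma_n\to\gamma\in\mathbb R$ and $\sigma_n\to\sigma$ weakly for some finite measure $\sigma$ on $[0,\infty)$. The limit is then $\mu_{\gamma,\sigma}$. The same statement holds along any subsequence.*

**Remark 3.** Changing one entry of a row changes $T_{kk}$ by at most $2/n$, so $\operatorname{Var}(T_{kk})=O(1/n)=o(b_n^2)$. By [1, Corollary A.41] and the concentration argument of Section 4.1.1, all our results also hold for $\mathbb T$ with its diagonal removed, which is the matrix used in [20]. The centering then becomes $a_n-\mathbb ET_{11}$.

### 2.1. Semi-circle LSDs

Let $L_n$ be the number of distinct distributions among $F_1,\dots,F_n$.

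**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $n\min(L_n,n^{1/3})\ll p\ll n^2$. Then the ESD of*
$$\sqrt{\frac N{p\,v_n}}\,\big(\mathbb T-\bar d_n\mathbf I\big)$$
*converges weakly, almost surely, to $\mathrm{SC}(1)$. In particular, this holds whenever $n^{4/3}\ll p\ll n^2$.*

**Corollary 2.1 (IID observations).** *Let the entries be i.i.d. with a fixed law $F$ whose support has at least three points. Let $3d$ be the probability that three independent draws from $F$ are distinct. If $n\ll p\ll n^2$, the ESD of $\sqrt{N/p}\,(\mathbb T/d-\mathbf I)$ converges weakly, almost surely, to $\mathrm{SC}(1)$.*

Indeed, here $L_n=1$. With $q_r=\sum_xF(\{x\})^r$ we have $\mathbb EY_{i,j}^2=(1-q_3)/3$, so $d_{ij}=1-q_2-\frac23(1-q_3)=d>0$.

### 2.2. The set of all LSDs

Fix a sequence $p=p(n)$. Let $\mathcal L(p)$ be the set of non-degenerate probability measures that occur as almost sure LSDs of $(\mathbb T-a_n\mathbf I)/b_n$. Here the data range over all arrays satisfying Assumptions 1 and 2, and $a_n\in\mathbb R$ and $b_n>0$ range over all deterministic sequences.

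**Theorem 3.** *Let $n\ll p\ll n^2$.*

*(a) If $p/n^{4/3}\to0$, then $\mathcal L(p)$ consists of all non-degenerate laws in $\mathcal I_+$. Each of them is attained with every $F_i$ absolutely continuous and symmetric about $0$.*

*(b) If $p/n^{4/3}\to c\in(0,\infty)$, then every member of $\mathcal L(p)$ lies in $\mathcal I_+$ and satisfies $\sigma(\{0\})>0$ and $\sup_{t>0}\sqrt t\,\rho((t,\infty))<\infty$. Some members are not semicircular.*

*(c) If $p/n^{4/3}\to\infty$, then $\mathcal L(p)$ consists of the semi-circle laws.*

Part (a) includes all Marčenko–Pastur laws and free stable laws of every index in $(0,2]$. The arrays that attain them satisfy the symmetry condition of [20], so imposing that condition does not lower the threshold.

### 2.3. Reciprocal Marčenko–Pastur LSDs

The arrays in Theorem 3(a) are constructed for the purpose. We next consider a fixed population.

**Assumption 3.** The distributions $F_1,F_2,\dots$ are drawn independently from a fixed law $\Pi$, and $\Pi$-almost every distribution has at most one atom. Given the $F_i$, the data satisfy Assumption 1.

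Let $F^{\rm c}$ denote the continuous part of $F$. Define
$$\alpha(B)=\int\sum_{x\in B}F(\{x\})^2\,\Pi(dF),\qquad\kappa(F)=\int\sqrt{\frac{d\alpha}{dF^{\rm c}}}\,dF^{\rm c},\qquad\kappa=\int\kappa(F)\,\Pi(dF).$$
Here $d\alpha/dF^{\rm c}$ is the density of the part of $\alpha$ that is absolutely continuous with respect to $F^{\rm c}$. Thus $\kappa$ measures how much the atoms of some observations overlap the continuous parts of others. Put $d=\mathbb Ed_{12}$ and $v=\mathbb Ed_{12}^2$.

**Theorem 4.** *Suppose Assumption 3 holds, $p/n\to\infty$ and $p/n^{4/3}\to c\in[0,\infty)$. Then the ESD of $\frac pn(\mathbb T-d\,\mathbf I)$ converges weakly, in probability, to*
$$\operatorname{Law}(2\kappa^2/M_1)\boxplus\mathrm{SC}(2c^3v).$$
*For $\kappa>0$, the first factor has density $\kappa\sqrt{2x-\kappa^2}/(\pi x^2)$ on $[\kappa^2/2,\infty)$.*

The first factor is the positive free stable law of index $1/2$; see [7].

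### 2.4. Examples

**Example 1 (Detection limits).** Let $X_{ki}=\max(Z_{ki},C_i)$, where all the $Z_{ki}$ and $C_i$ are i.i.d. and continuous. We may take them uniform on $[0,1]$. Given the detection limits $C_i$, the entries are independent.

The law $F_i$ has an atom of mass $C_i$ at $C_i$ and is Lebesgue measure on $(C_i,1)$. Hence $\alpha(dx)=x^2dx$ and $\kappa=\int_0^1\int_y^1x\,dx\,dy=1/3$.

If $C_i<C_j=y$, then $\operatorname{Sign}(X_i-X_j)$ has mean $-y^2$. Its conditional mean given $X_j$ is $1-2X_j$, and given $X_i$ it is $2Z_i\mathbf 1(Z_i>y)-1$. Subtracting variances gives $d_{ij}=\frac13-\frac43y^3+y^4$. Since $\max(C_i,C_j)$ has density $2y$, we get $d=2/15$ and $v=4/135$. Theorems 2 and 4 give the following limits in probability. In the last row we use $\bar d_n-d=O_{\mathbb P}(n^{-1/2})$.

| Range of $p$ | Matrix | LSD |
|---|---|---|
| $n\ll p\ll n^{4/3}$ | $\frac pn(\mathbb T-\frac2{15}\mathbf I)$ | $\operatorname{Law}\big(2/(9M_1)\big)$ |
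| $p\sim cn^{4/3}$ | $\frac pn(\mathbb T-\frac2{15}\mathbf I)$ | $\operatorname{Law}\big(2/(9M_1)\big)\boxplus\mathrm{SC}(8c^3/135)$ |
| $n^{4/3}\ll p\ll n^2$ | $\frac n{\sqrt p}(\mathbb T-\frac2{15}\mathbf I)$ | $\mathrm{SC}(8/135)$ |

**Example 2.** Consider two of the models in [20]. If Cauchy and Rademacher observations alternate, then $L_n=2$ and the Cauchy pairs give Assumption 2. The LSD is therefore semicircular throughout $n\ll p\ll n^2$. If $F_i$ is normal with mean $5$ and variance $i^2$, the interlacing probability is bounded below for $i,j\ge n/2$. Theorem 2 then applies for $n^{4/3}\ll p\ll n^2$.

## 3. Test of independence

The graphical test of [20] compares the observed ESD with one simulated from the distributions of the entries, which must be known or estimated. Above the threshold, the null shape can be checked without this step.

Center the eigenvalues of $\mathbb T$ at their median and divide them by their interquartile range. Suppose Assumptions 1 and 2 hold and $n^{4/3}\ll p\ll n^2$. The semi-circle law has unique quartiles, so by Theorem 2 the resulting ESD converges almost surely to the centered semi-circle law with interquartile range one. This benchmark does not depend on the $F_i$.

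For $n\ll p\ll n^{4/3}$, Theorem 3(a) shows that no affine standardization gives such a benchmark. In Example 1 the limit even has infinite mean, although the components are independent given the detection limits. A power-law tail in the bulk is therefore not by itself evidence of dependence. These statements concern the null hypothesis only; we do not study power.

## 4. Technical details

Constants $C$ do not depend on $n$, and we write $a,b$ for $a_n,b_n$. For a positive compact operator $B$, let $\mathcal N(t;B)$ be the number of its eigenvalues exceeding $t$. We use the Efron–Stein and bounded differences inequalities [10], together with the following standard facts.

**(F1)** The distribution functions of the ESDs of two symmetric $p\times p$ matrices $B,B'$ differ by at most $\operatorname{rank}(B-B')/p$ [1, Theorem A.43].

**(F2)** If $B,B'$ are real symmetric and $B-B'$ has rank one, then $|\operatorname{Tr}U((B-z)^{-1}-(B'-z)^{-1})|\le\|U\|/\operatorname{Im}z$ for all matrices $U$ and all $z\in\mathbb C^+$ [21, Lemma 2.6].

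**(F3)** (Ky Fan) If $P$ is an orthogonal projection of codimension at most $r$, the eigenvalues of $B\succeq0$ beyond the $r$ largest have sum at most $\operatorname{Tr}PBP$. Also, if $V=V_1+V_2$ and $s_1,s_2\ge0$, then
$$\mathcal N((s_1+s_2)^2;VV^*)\le\mathcal N(s_1^2;V_1V_1^*)+\mathcal N(s_2^2;V_2V_2^*).$$

### 4.1. Proof of Theorem 1

#### 4.1.1. Hoeffding's decomposition of $\mathbb T$

Define the i.i.d. centered vectors
$$x_k=N^{-1/2}\big(\operatorname{Sign}(X_{ki}-X_{kj})-m_{ij}\big)_{i<j}\in\mathbb R^N,$$
and let $K=(x_k^\top x_l)_{k,l\le p}$. All rows have the same mean vector, so $\operatorname{rank}(\mathbb T-K)\le2$. By (F1), we may work with $K$.

Replacing one row of the data changes $K$ by a matrix of rank at most two. By (F1) and bounded differences, each value of the empirical spectral distribution function deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-p\varepsilon^2/2}$. This bound is summable in $n$. Hence the ESD of $(K-a\mathbf I)/b$ converges almost surely if and only if its expectation $\bar\nu_n$ converges, and the limits agree.

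Let $(e_{ij})_{i<j}$ be the standard basis of $\mathbb R^N$, and put $e_{ji}=-e_{ij}$. Let $S_i$ be the set of the $n-1$ coordinates that contain the index $i$. A generic copy $x$ of $x_k$ decomposes as
$$x=\sum_{i=0}^ny_i,\qquad y_0=N^{-1/2}\sum_{i<j}W_{ij}e_{ij},\qquad y_i=N^{-1/2}\sum_{j\ne i}Y_{i,j}e_{ij}\quad(i\ge1).$$
Since $W_{ij}$ has conditional mean zero given either of its arguments, $y_0,\dots,y_n$ are uncorrelated, and so are the coordinates of $y_0$. Put
$$\Sigma=\operatorname{Cov}(x),\qquad A_i=p\operatorname{Cov}(y_i),\qquad A=p\Sigma=\sum_{i=0}^nA_i .$$
The diagonal entries of $A$ are at most $p/N$, so $\operatorname{Tr}\Sigma\le1$. The matrix $A_0$ is diagonal with entries $pd_{ij}/N$. For $i\ge1$, the matrix $A_i$ is supported on $S_i\times S_i$, where its eigenvalues are $2p\lambda_{i,m}/n$. Thus $p\rho_n$ counts the non-zero eigenvalues of $A_0/b,\dots,A_n/b$.

**Lemma 1.** *For all $i$, all integers $r\ge0$ and all $t,u>0$,*
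$$\sum_{m>r}\lambda_{i,m}\le\frac1{r+1},\qquad\sum_m\min(\lambda_{i,m},t)\le2\sqrt t,\qquad\int\min(s,u)\,\rho_n^{(1)}(ds)\le\sqrt{\frac{8un}{pb}} .$$

*Proof.* Let $f$ be a non-decreasing function on $(0,1)$ with oscillation at most $2$. Divide $(0,1)$ into $r+1$ equal intervals $I$, and let $\bar f$ be obtained by averaging $f$ over each of them. Then
$$\|f-\bar f\|_{L^2}^2\le\frac1{r+1}\sum_I\frac{(\operatorname{osc}_If)^2}4\le\frac1{r+1}.\tag{4.1}$$

After the quantile transformation of $X_i$, each $Y_{i,j}$ is such a function $f_j$, with mean zero. The non-zero $\lambda_{i,m}$ are the non-zero eigenvalues of $(n-1)^{-1}\sum_{j\ne i}f_j\otimes f_j$. All the $\bar f_j$ lie in the $r$-dimensional space of step functions with mean zero, so (F3) gives the first bound.

The second sum is at most $rt+1/(r+1)$, and we take $r=\lfloor t^{-1/2}\rfloor$. The third bound follows from the second with $t=unb/(2p)$. ∎

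#### 4.1.2. Variance of quadratic forms

Call a vector $\xi=\xi(X_1,\dots,X_n)\in\mathbb R^N$ *local* if changing $X_i$ changes $\xi$ by a vector that is supported on $S_i$ and has squared norm at most $72/n$. Changing $X_i$ moves $y_i$ by at most $2\sqrt{2/n}$ and $y_0$ by at most $4\sqrt{2/n}$, both within $S_i$. It does not affect the other $y_j$. Hence $x$ is local.

**Lemma 2.** *If $\xi$ is local, then $\|\operatorname{Cov}\xi\|\le C/n$, and for every complex matrix $B$,*
$$\operatorname{Var}(\xi^\top B\xi)\le\frac Cn\big(\mathbb E|B\xi|^2+\mathbb E|B^\top\xi|^2\big).$$

*Proof.* Let $f$ be smooth and convex, and let $\xi^{(i)}$ be obtained by resampling $X_i$. Then
$$\big(f(\xi)-f(\xi^{(i)})\big)_+^2\le\langle\nabla f(\xi),\xi-\xi^{(i)}\rangle^2\le\frac{72}n\sum_{e\in S_i}(\partial_ef(\xi))^2 .$$
Each coordinate lies in exactly two of the sets $S_i$. The Efron–Stein inequality therefore gives $\operatorname{Var}f(\xi)\le144\,n^{-1}\mathbb E|\nabla f(\xi)|^2$.

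Linear functions $f$ give the first claim. For real symmetric $B$, apply the bound to the positive and negative parts of $B$, and use $|B\xi|^2=|B_+\xi|^2+|B_-\xi|^2$. For general $B$, consider the real and imaginary parts of $(B+B^\top)/2$. ∎

#### 4.1.3. The Marčenko–Pastur equation at small scales

Let $z=z_n\in\mathbb C^+$ and $\eta=\operatorname{Im}z$. Put
$$R=(K-z)^{-1},\qquad\hat g=p^{-1}\operatorname{Tr}R,\qquad g=\mathbb E\hat g,\qquad\phi(t)=\frac t{1+gt}.$$
In the next two lemmas we assume that
$$|z|=O(1),\qquad n\eta^2\to\infty,\qquad\liminf\eta\operatorname{Im}g>0.\tag{4.2}$$
Since $|g|\le1/\eta$, both $|g|$ and $\operatorname{Im}g$ are then of order $1/\eta$.

**Lemma 3.** *Under (4.2), $z=-1/g+p^{-1}\operatorname{Tr}\phi(A)+o(\eta)$.*

*Proof.* Let $H=\sum_kx_kx_k^\top$, $Q=(H-z)^{-1}$ and $Q_k=(H-x_kx_k^\top-z)^{-1}$. The Schur complement and Sherman–Morrison formulas give
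$$R_{kk}\,(z+zx_k^\top Q_kx_k)=-1,\qquad x_k^\top Q=-zR_{kk}\,x_k^\top Q_k.\tag{4.3}$$
Put $\omega=z+z\operatorname{Tr}Q\Sigma$ and $\omega_k=z+z\operatorname{Tr}Q_k\Sigma$. For $h\ge0$,
$$\operatorname{Im}\frac z{h-z}=\frac{h\eta}{|h-z|^2},\qquad\frac{|z|^2}{|h-z|^2}\le4+\frac{2|z|h}{|h-z|^2}.$$
The inequality follows by separating the cases $h\le|z|/2$ and $h>|z|/2$. Consequently $\operatorname{Im}\omega_k\ge\eta$ and
$$|z|^2\operatorname{Tr}(Q_k\Sigma Q_k^*)\le4+\frac{2|z|}\eta\operatorname{Im}\omega_k\le\frac{C|\omega_k|}\eta.\tag{4.4}$$
The same bounds hold for $Q$ and $\omega$.

Let $U=f(\Sigma)$, where $f$ is a deterministic complex function with $|f|\le1$. Set
$$\varepsilon_k(U)=zx_k^\top Q_kUx_k-z\operatorname{Tr}(Q_kU\Sigma),$$
and let $\mathbb E_k$ denote expectation over $x_k$ alone. We have $U^\top=U$, $\|U\|\le1$ and $U\Sigma U^*\preceq\Sigma$. Lemma 2 and (4.4) therefore give
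$$\mathbb E_k|\varepsilon_k(U)|^2\le\frac{C|\omega_k|}{n\eta}.$$
By (4.3), $R_{kk}(\omega_k+\varepsilon_k(\mathbf I))=-1$. Since $|R_{kk}|\le1/\eta$, this gives $|R_{kk}|\le(1+|\varepsilon_k(\mathbf I)|/\eta)/|\omega_k|$. By the Cauchy–Schwarz inequality,
$$\mathbb E_k|R_{kk}\varepsilon_k(U)|\le\frac C{\sqrt{n\eta|\omega_k|}}+\frac C{n\eta^2}\le\frac C{\sqrt n\,\eta}.$$
Also, (F2) and $\|\Sigma\|\le C/n$ give $|R_{kk}\,z\operatorname{Tr}((Q_k-Q)U\Sigma)|\le C/(n\eta^2)$. Averaging over $k$, we obtain
$$\frac1p\sum_kR_{kk}\,zx_k^\top Q_kUx_k=\hat g\,z\operatorname{Tr}(QU\Sigma)+o_{\mathbb P}(1).\tag{4.5}$$

For $U=\mathbf I$, the first identity in (4.3) turns (4.5) into $\hat g\omega=-1+o_{\mathbb P}(1)$. By (F2) and the Efron–Stein inequality, $\hat g-g=O_{\mathbb P}(p^{-1/2}\eta^{-1})=o_{\mathbb P}(1)$. Hence
$$\omega=-1/g+o_{\mathbb P}(\eta).\tag{4.6}$$
In particular $\omega=O_{\mathbb P}(\eta)$. By (4.4) for $Q$,
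$$|z\operatorname{Tr}(QU\Sigma)|^2\le\operatorname{Tr}\Sigma\cdot|z|^2\operatorname{Tr}(Q\Sigma Q^*)=O_{\mathbb P}(1).$$
We may therefore replace $\hat g$ by $g$ in (4.5).

By the second identity in (4.3), the left side of (4.5) equals $-p^{-1}\operatorname{Tr}(HQU)=-p^{-1}\operatorname{Tr}((\mathbf I+zQ)U)$. Thus
$$p^{-1}\operatorname{Tr}U+zp^{-1}\operatorname{Tr}\big(QU(\mathbf I+gA)\big)=o_{\mathbb P}(1).$$
Choose $U=(\operatorname{Im}g)\,\phi(A)$, which is allowed because $|1+gt|\ge t\operatorname{Im}g$ for $t\ge0$. Dividing by $\operatorname{Im}g$ gives $p^{-1}\operatorname{Tr}\phi(A)+\omega-z=o_{\mathbb P}(\eta)$. Together with (4.6), this proves the lemma, since all terms in its statement are deterministic. ∎

#### 4.1.4. Negligibility of the interaction between projections

The ranges of the $A_i$ overlap, so the spectrum of $A$ is not the union of their spectra. The next lemma shows that the difference is negligible.

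**Lemma 4.** *Under (4.2), $p^{-1}\big|\operatorname{Tr}\phi(A)-\sum_{i=0}^n\operatorname{Tr}\phi(A_i)\big|\le Cn^{-1/2}$.*

*Proof.* Put $w=-1/g$. Then $\phi(t)=-w-w^2/(t-w)$, and both $|w|$ and $\operatorname{Im}w$ are of order $\eta$. By (F2), a rank-one perturbation changes $\operatorname{Tr}\phi$ by at most $C\eta$.

Fix an integer $r\ge0$. For $i\ge1$, let $\tilde A_i$ be $A_i$ with its $r$ largest eigenvalues set to zero. Let $\tilde A_0=A_0$ and $\tilde A=\sum_i\tilde A_i$. Passing to these matrices changes the quantity in the lemma by at most $C\eta nr/p$.

The block matrix $\mathbf B=(\tilde A_i^{1/2}\tilde A_j^{1/2})_{0\le i,j\le n}$ has the same non-zero eigenvalues as $\tilde A$. Write $\mathbf B=\mathbf D+\mathbf O$, where $\mathbf D$ is its block-diagonal part. Since $\phi(0)=0$, it remains to compare $\operatorname{Tr}\phi(\mathbf B)$ with $\operatorname{Tr}\phi(\mathbf D)$. With $\Gamma=(\mathbf D-w)^{-1}$,
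$$(\mathbf B-w)^{-1}=\Gamma-\Gamma\mathbf O\Gamma+\Gamma\mathbf O(\mathbf B-w)^{-1}\mathbf O\Gamma .$$
The middle term has trace zero. Hence $|\operatorname{Tr}\phi(\mathbf B)-\operatorname{Tr}\phi(\mathbf D)|\le C\eta^{-1}\operatorname{Tr}\mathbf O^2$.

Two different sets $S_i$ share one coordinate, and $A_0$ is diagonal. So for $i\ne j$, only diagonal entries contribute to $\operatorname{Tr}\tilde A_i\tilde A_j$. By Lemma 1,
$$\operatorname{Tr}\mathbf O^2=\sum_{i\ne j}\sum_e\tilde A_i(e,e)\tilde A_j(e,e)\le2\sum_{i\ge1}\sum_e\tilde A_i(e,e)A(e,e)\le\frac{2p}N\cdot\frac{2p}{r+1}.$$
The total error is at most $C\eta nr/p+Cp/(n^2\eta(r+1))$. Take $r=\lfloor p/(n^{3/2}\eta)\rfloor$. ∎

#### 4.1.5. Identification of the LSD

**Necessity.** Suppose that $\bar\nu_n$ converges, along a subsequence, to a probability measure $\mu$. Since $K\succeq0$ and $p^{-1}\mathbb E\operatorname{Tr}K\le1$, the expected ESD of $K$ gives mass at least $1/2$ to $[0,2]$. Tightness and $b\le1$ then force $a=O(1)$.

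Fix $\zeta\in\mathbb C^+$ and take $z=a+b\zeta$. Then $h_n:=bg\to h:=g_\mu(\zeta)\in\mathbb C^+$, so (4.2) holds. After division by $b$, Lemmas 3 and 4 give
$$\zeta+o(1)=-\frac1{h_n}-\frac ab+\int\frac{t\,\rho_n(dt)}{1+th_n}=-\frac1{h_n}+\gamma_n+\int\frac{t-h_n}{1+th_n}\,\sigma_n(dt).\tag{4.7}$$
The function $(t-h)/(1+th)$ is continuous on $[0,\infty]\times\mathbb C^+$, with value $1/h$ at $t=\infty$. Moreover,
$$\operatorname{Im}\frac{t-h}{1+th}=-\frac{(1+t^2)\operatorname{Im}h}{|1+th|^2}\le-\frac{\operatorname{Im}h}{1+|h|^2}.$$
The imaginary part of (4.7) therefore bounds the total mass of $\sigma_n$. The real part then bounds $\gamma_n$.

Let $(\gamma,\sigma)$ be any limit point of $(\gamma_n,\sigma_n)$, with $\sigma$ a measure on $[0,\infty]$. For every $\zeta\in\mathbb C^+$,
$$\zeta h=-1+\sigma(\{\infty\})+\gamma h+\int_{[0,\infty)}\frac{h(t-h)}{1+th}\,\sigma(dt).$$
Let $\zeta\to\infty$ along the imaginary axis. Then $\zeta h\to-1$, $h\to0$ and $|h|/\operatorname{Im}h\to1$. The integrand tends to zero and is bounded by $(1+|h|^2)|h|/\operatorname{Im}h$. Hence $\sigma(\{\infty\})=0$.

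Thus (2.1) holds and $\mu=\mu_{\gamma,\sigma}$. Since $\mu$ determines its pair, $(\gamma_n,\sigma_n)$ converges along the whole subsequence.

**Sufficiency.** Suppose that $(\gamma_n,\sigma_n)\to(\gamma,\sigma)$. By the previous step, it suffices to show that $(\bar\nu_n)$ is tight.

Fix $u\ge1$, and let $P_i$ be the spectral projection of $A_i$ onto $[0,ub]$. Put $x'=\sum_{i=0}^nP_iy_i$ and $\Sigma'=\operatorname{Cov}(x')=p^{-1}\sum_iP_iA_i$. Let $K'$ be the Gram matrix of the corresponding vectors $x_1',\dots,x_p'$.

All the differences $x_k-x_k'$ lie in one deterministic subspace of dimension at most $p\rho_n((u,\infty))$. Hence
$$p^{-1}\operatorname{rank}(K-K')\le2\rho_n((u,\infty))\le4\sigma_n((u,\infty)).\tag{4.8}$$
This is small for large $u$, uniformly in $n$.

The projection $P_0$ is diagonal, and for $i\ge1$ the projection $P_i$ preserves the vectors supported on $S_i$. So $x'$ is local, and Lemma 2 gives $\operatorname{Var}|x'|^2\le C/n$. At any matrix position, at most three of the $P_iA_i$ are non-zero. Therefore
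$$p\operatorname{Tr}\Sigma'^2\le3b^2\int_{(0,u]}t^2\rho_n(dt)\le3b^2(1+u^2)\,\sigma_n(\mathbb R).$$
Also $\operatorname{Tr}\Sigma'=b\int_{(0,u]}t\,\rho_n(dt)$, which gives $|\operatorname{Tr}\Sigma'-a|\le b(|\gamma_n|+u\,\sigma_n(\mathbb R))$. It follows that, for fixed $u$,
$$p^{-1}\mathbb E\operatorname{Tr}(K'-a\mathbf I)^2=(p-1)\operatorname{Tr}\Sigma'^2+\operatorname{Var}|x'|^2+(\operatorname{Tr}\Sigma'-a)^2=O(b^2).$$
Together with (4.8) and (F1), this proves tightness and completes the proof of Theorem 1. ∎

### 4.2. Proof of Theorem 2

The measure $\rho_n^{(2)}$ is supported in $(0,p/(Nb)]$, and
$$\int t\,\rho_n^{(2)}(dt)=\frac{\bar d_n}b,\qquad\int t^2\rho_n^{(2)}(dt)=\frac{pv_n}{Nb^2}.\tag{4.9}$$
Consequently, if $p/(Nb)\to0$ and $pv_n/(Nb^2)\to s<\infty$, then
$$\chi\rho_n^{(2)}\to s\delta_0,\qquad\int\frac t{1+t^2}\,\rho_n^{(2)}(dt)-\frac{\bar d_n}b\to0.\tag{4.10}$$

Take $a=\bar d_n$ and $b=\sqrt{pv_n/N}$. By Assumption 2, $b$ is of order $\sqrt p/n$. Thus $n^{-1/2}\ll b\ll1$, and (4.10) holds with $s=1$.

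Each $\mathbb G_i$ has rank at most $L_n$. Combining this with Lemma 1,
$$\int\min(t,1)\,\rho_n^{(1)}(dt)\le\min\Big\{\frac{nL_n}p,\ C\Big(\frac{n^{4/3}}p\Big)^{3/4}\Big\}\to0 .$$
Both $\chi(t)$ and $t/(1+t^2)$ are at most $\min(t,1)$. Hence $(\gamma_n,\sigma_n)\to(0,\delta_0)$, and Theorem 1 applies. ∎

### 4.3. Proof of Theorem 3

Part (c) follows from Theorem 2 and the convergence of types theorem.

#### 4.3.1. Restrictions on the limit

Let $\mu\in\mathcal L(p)$ be obtained with centering $a_n$ and scale $b_n$. We first show that $b_n$ lies in the range covered by Theorem 1.

At scale $1$, Lemma 1, (4.10) and Theorem 1 show that the ESD of $\mathbb T-\bar d_n\mathbf I$ tends to $\delta_0$. Since $\mu$ is non-degenerate, $b_n\to0$.

Next suppose that $b_n\ll\sqrt{p/N}$ along a subsequence. Along it, the ESD of $\sqrt{N/p}\,(\mathbb T-a_n\mathbf I)$ tends to $\delta_0$. By Theorem 1, the measures $\sigma_n$ at scale $\sqrt{p/N}$ then tend to zero. But (4.9) shows that their mass is at least $v_n/(1+p/N)$, contradicting Assumption 2.

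Hence $\liminf b_n\sqrt{N/p}>0$, and in particular $b_n\gg n^{-1/2}$. Theorem 1 now gives $\mu=\mu_{\gamma,\sigma}\in\mathcal I_+$ and $\sigma_n\to\sigma\ne0$.

In case (b), $\sqrt{p/N}$ and $n/p$ have the same order. If $b_n\gg n/p$ along a subsequence, Lemma 1 and (4.9) would give $\sigma=0$. So $b_n$ has this order too. By (4.9), $\chi\rho_n^{(2)}$ then has mass bounded below and support shrinking to zero, so $\sigma(\{0\})>0$. By Lemma 1, $\rho_n^{(1)}((t,\infty))\le Ct^{-1/2}$, and this bound passes to $\rho$.

Finally, Section 4.4 shows that in Example 1 the triple $(\gamma_n,\sigma_n,\bar d_n)$ converges in probability. Choosing a suitable realization of the detection limits for each $n$ gives deterministic $F_i$ for which it converges. By Theorem 1, their LSD is a non-semicircular member of $\mathcal L(p)$. This proves (b).

#### 4.3.2. Construction of a prescribed limit

Let $n\ll p\ll n^{4/3}$. Fix $\theta>0$ and numbers $t_1,\dots,t_L>0$, with repetitions allowed. We first approximate the Lévy measure $\theta\sum_\ell\delta_{t_\ell}$.

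Choose $\beta>0$ so small that $c_\ell:=\sqrt{8L\theta^2\beta t_\ell}\le1/(2\pi\ell)$ for all $\ell\le L$. Put
$$b=\beta n/p,\qquad J=\lfloor2\theta p/n\rfloor .$$
Then $n^{-1/2}\ll b\ll1$ and $1\ll J\ll n$. By (4.9), the mass of $\chi\rho_n^{(2)}$ is $O(p^3/n^4)=o(1)$.

Divide $[0,1]$ into $J$ equal intervals $I_q$, and let $h_q$ be the distribution function of the uniform law on $I_q$. Every $X_j$ will be symmetric about zero, so it suffices to specify the distribution function $H_j$ of $|X_j|$ on $[0,1]$.

- For $\lceil n/2\rceil$ observations, called *uniform*, let $H_j(x)=x$.
- Split the others as evenly as possible into $JL$ groups indexed by $(q,\ell)$. In group $(q,\ell)$, let
$$H_j(x)=h_q(x)+c_\ell\sin(2\pi\ell Jx)\,\mathbf 1_{I_q}(x).$$

The bound on $c_\ell$ makes each $H_j$ an absolutely continuous distribution function. The pairs of uniform observations give $\bar d_n\ge\frac1{12}-o(1)$, uniformly in all the parameters. By symmetry, $Y_{i,j}=\operatorname{Sign}(X_i)H_j(|X_i|)$.

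If $i$ is not uniform, then $|X_i|$ lies in a single interval $I_q$. On that interval the $H_j$ span a space of dimension at most $L+2$. These indices contribute mass at most $n(L+2)/p=o(1)$ to $\rho_n^{(1)}$.

If $i$ is uniform, then $\mathbb G_i$ is the Gram matrix of $(H_j)_{j\ne i}$ in $L^2[0,1]$. Replace each $H_j$ by its sine term, or by zero if $j$ is uniform. The removed functions lie in the span of $h_1,\dots,h_J$, because $x=J^{-1}\sum_qh_q(x)$. By (F3), the eigenvalue counting function changes by at most $J$.

The sine terms of different groups are orthogonal and have squared norm $c_\ell^2/(2J)$. Each group has $(1+o(1))\,n/(2JL)$ members. So, after the scaling in the definition of $\rho_n^{(1)}$, group $(q,\ell)$ contributes the single eigenvalue
$$(1+o(1))\,\frac{2p}{nb}\cdot\frac1{2JL}\cdot\frac{c_\ell^2}{2J}=t_\ell+o(1).$$
Since $J\lceil n/2\rceil/p\to\theta$, there are measures $\tilde\rho_n\to\theta\sum_\ell\delta_{t_\ell}$ such that
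$$\sup_{t\ge0}\big|\rho_n^{(1)}((t,\infty))-\tilde\rho_n((t,\infty))\big|\le\theta+o(1).\tag{4.11}$$

Let $\Delta(\sigma,\sigma')$ be the supremum of $|\int f\circ\chi\,d(\sigma-\sigma')|$ over all $1$-Lipschitz functions $f:[0,1]\to[-1,1]$. This metrizes weak convergence of finite measures on $[0,\infty)$. The function $\chi\cdot(f\circ\chi)$ vanishes at zero and has total variation at most $2$. Integrating by parts and using (4.11), we get
$$\limsup_n\Delta\Big(\sigma_n,\ \theta\sum_\ell\chi(t_\ell)\delta_{t_\ell}\Big)\le2\theta .$$

Now let $\mu_{\gamma,\sigma}\in\mathcal I_+$ be given. Approximate $\sigma$ by a finitely supported measure on $(0,\infty)$. By repeating points, approximate that measure by $\theta\sum_\ell\chi(t_\ell)\delta_{t_\ell}$ with $\theta$ arbitrarily small. For every integer $r$ we obtain an array and an index $n_r$ such that
$$\Delta(\sigma_n,\sigma)\le1/r,\qquad b_n\le1,\qquad nb_n^2\ge r\qquad\text{for all }n\ge n_r .$$
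Take $n_r$ increasing, and use the $r$-th array for $n_r\le n<n_{r+1}$. Choose $a_n$ so that $\gamma_n=\gamma$. The resulting array satisfies Assumptions 1 and 2, and by Theorem 1 its LSD is $\mu_{\gamma,\sigma}$. This proves (a). ∎

### 4.4. Proof of Theorem 4

We use Krein's formula for the spectrum of a string with an arbitrary finite mass distribution [18]; see also [17, 9].

**Lemma 5 (Krein).** *Let $\mathfrak m$ be a finite Borel measure on $[0,\ell]$, and let $\mathfrak m'$ be the density of its absolutely continuous part. Let $B$ be the operator on $L^2[0,\ell]$ with quadratic form $\int(\int_0^sf)^2\,\mathfrak m(ds)$. Then*
$$\lim_{t\downarrow0}\sqrt t\,\mathcal N(t;B)=\frac1\pi\int_0^\ell\sqrt{\mathfrak m'(s)}\,ds .$$

For a finite measure $G$, put $\psi_G(x)=\int\operatorname{Sign}(x-y)\,G(dy)$. For a distribution $F$, define the operator $\mathcal K_F=\int\psi_G\otimes\psi_G\,\Pi(dG)$ on $L^2(F)$.

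**Lemma 6.** *If $F$ has at most one atom, then $\sqrt t\,\mathcal N(t;\mathcal K_F)\to2\kappa(F)/\pi$ as $t\downarrow0$.*

*Proof.* Compressing to $L^2(F^{\rm c})$ changes the counting function by at most one. So we work in that space, and we may assume $\ell=F^{\rm c}(\mathbb R)>0$. Write
$$\psi_G=\psi_{G^{\rm c}}+w_G\operatorname{Sign}(\cdot-\xi_G),$$
where $w_G\ge0$ is the mass of the atom of $G$ and $\xi_G$ is its location. Then $\mathcal K_F=VV^*$, where $Vf=\int f(G)\psi_G\,\Pi(dG)$ for $f\in L^2(\Pi)$. The two terms of $\psi_G$ give a splitting $V=V_1+V_2$.

*The continuous parts.* Cut $\mathbb R$ into $r$ intervals of equal $F^{\rm c}$-mass. Cut it also into $r$ intervals whose images under $\arctan$ have equal length. The common refinement has at most $2r$ intervals $I$. As in (4.1), the squared distance from $\psi_{G^{\rm c}}$ to the step functions on this partition is at most
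$$r^{-1}\sum_IG^{\rm c}(I)^2\le r^{-1}\max_IG^{\rm c}(I).$$
For each $G$, the maximum tends to zero as $r\to\infty$, by uniform continuity. By dominated convergence and (F3), the eigenvalues of $V_1V_1^*$ beyond the first $2r$ have sum $o(1/r)$. The $3r$-th eigenvalue is therefore $o(r^{-2})$, that is, $\mathcal N(t;V_1V_1^*)=o(t^{-1/2})$.

Applying (F3) to $V=V_1+V_2$ and to $V_2=V-V_1$, with $s_1$ an arbitrarily small multiple of $\sqrt t$, shows that it suffices to prove the claim for $V_2V_2^*$.

*The atoms.* We have $V_2V_2^*=\int\operatorname{Sign}(\cdot-\xi)^{\otimes2}\,\alpha(d\xi)$. The map $\Phi(x)=F^{\rm c}((-\infty,x])$ identifies $L^2(F^{\rm c})$ with $L^2[0,\ell]$. It turns $\operatorname{Sign}(\cdot-\xi)$ into $1-2\cdot\mathbf 1_{[0,\Phi(\xi)]}$. Dropping the constant $1$ is a rank-one change of $V_2$. What remains is the operator $4B$, with $B$ as in Lemma 5 and $\mathfrak m$ the image of $\alpha$ under $\Phi$.

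The intervals on which $\Phi$ is constant are $F^{\rm c}$-null and are mapped to a countable set. Off these intervals, $\Phi$ is injective. Hence $\mathfrak m'\circ\Phi=d\alpha/dF^{\rm c}$ holds $F^{\rm c}$-almost everywhere, and $\int_0^\ell\sqrt{\mathfrak m'}=\kappa(F)$. Lemma 5 completes the proof. ∎

**Lemma 7.** *If $t=t_n\to0$ and $nt\to\infty$, then $n^{-1}\sum_i\sqrt t\,\#\{m:\lambda_{i,m}>t\}\to2\kappa/\pi$ in probability.*

*Proof.* Condition on $F_1=F$. The count $\#\{m:\lambda_{1,m}>t\}$ differs by at most one from $\mathcal N(t;\hat{\mathcal K})$, where
$$\hat{\mathcal K}=\frac1{n-1}\sum_{j\ge2}\psi_{F_j}\otimes\psi_{F_j}\quad\text{on }L^2(F).$$
Embed $L^2(F)$ in $L^2[0,1]$ by the quantile transformation. Let $r=\lceil t^{-1/4}\rceil$, and let $P$ project onto the orthogonal complement of the step functions on $r$ equal intervals. By (4.1), $\|P\psi_G\|^2\le1/r$ for every distribution $G$. Since the $F_j$ are independent,
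$$\mathbb E\operatorname{Tr}\big(P(\hat{\mathcal K}-\mathcal K_F)P\big)^2\le\frac1{(n-1)r^2}.$$

Fix $\varepsilon\in(0,1)$, and let $Z$ count the eigenvalues of $P(\hat{\mathcal K}-\mathcal K_F)P$ of modulus greater than $\varepsilon t$. Then $\sqrt t\,\mathbb EZ\le1/((n-1)\varepsilon^2t)\to0$. By Weyl's inequalities and interlacing,
$$\mathcal N((1+\varepsilon)t;\mathcal K_F)-Z-r\le\mathcal N(t;\hat{\mathcal K})\le\mathcal N((1-\varepsilon)t;\mathcal K_F)+Z+r .$$
Since $r\sqrt t\to0$ and $\varepsilon$ is arbitrary, Lemma 6 gives $\sqrt t\,\#\{m:\lambda_{1,m}>t\}\to2\kappa(F_1)/\pi$ in probability.

By Lemma 1 the left side is at most $2$, so the convergence also holds unconditionally in $L^1$. Exchangeability and the law of large numbers for $\kappa(F_i)$ finish the proof. ∎

To prove Theorem 4, take $a=d$ and $b=n/p$. Then $n^{-1/2}\ll b\ll1$. For fixed $u>0$, Lemma 7 with $t=un^2/(2p^2)$ gives
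$$\rho_n^{(1)}((u,\infty))\to\frac{2\sqrt2\,\kappa}{\pi\sqrt u}=\rho((u,\infty))\quad\text{in probability},\qquad\text{where }\rho(dt)=\frac{\sqrt2\,\kappa}\pi\,t^{-3/2}dt .$$
Lemma 1 gives $\int_{(0,u]}t\,\rho_n^{(1)}(dt)\le\sqrt{8u}$, which controls the contribution near zero uniformly in $n$.

The quantities $\bar d_n$ and $v_n$ are bounded U-statistics of the $F_i$. So $\bar d_n-d=O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(b)$ and $v_n\to v$ in probability. Also $p/(Nb)\to0$ and $p/(Nb^2)\to2c^3$. Together with (4.10), this gives
$$\gamma_n\to\int\frac t{1+t^2}\,\rho(dt),\qquad\sigma_n\to\chi\rho+2c^3v\,\delta_0\qquad\text{in probability}.$$
Every subsequence has a further subsequence along which these limits hold almost surely. Along it, we apply Theorem 1 conditionally on the $F_i$. Hence the ESD converges in probability to $\mu\boxplus\mathrm{SC}(2c^3v)$, where $g=g_\mu(\zeta)$ satisfies
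$$\zeta=-\frac1g+\int\frac{t\,\rho(dt)}{1+tg}=-\frac1g+\frac{\sqrt2\,\kappa}{\sqrt g}.$$

If $\kappa=0$, then $\mu=\delta_0$. Otherwise this is a quadratic equation for $g^{-1/2}$, and Stieltjes inversion gives the density $\kappa\sqrt{2x-\kappa^2}/(\pi x^2)$ for $x\ge\kappa^2/2$. Since $M_1$ has density $(2\pi)^{-1}\sqrt{(4-y)/y}$ on $(0,4)$, this is the probability density of $2\kappa^2/M_1$. ∎
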